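\documentclass[reprint,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ml}{s^{\mathrm{ml}}_{N}}
\newcommand{\est}{s^{\mathrm{est}}_{N}}

\begin{document}

\title{Error probability in quantum tomography: a short proof of the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sugiyama, Turner, and Murao found the best exponential rate, for small error thresholds, at which the error probability of a consistent tomographic estimator can decay. Their theorem also says that maximum likelihood attains this rate. We give a short and elementary proof of the whole theorem. The main step is a one-line comparison of two relative entropies: the observed frequencies are almost as far from the true distribution as the fitted distribution is, or farther. This step does not involve the loss function, and it needs no expansion of the estimator and no separate treatment of estimates on the boundary. The proof also gives an explicit bound at a fixed threshold, and it applies to the trace distance in every dimension.
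\end{abstract}

\maketitle

\section{Introduction}

A tomographic experiment reconstructs a quantum state from finitely many measurement outcomes, so it sometimes returns a poor estimate. One way to judge the measuring apparatus, called the \emph{tester}, is to ask how quickly the probability of a poor estimate falls as the number of trials grows.

In classical statistics this question goes back to Bahadur, who bounded the exponential rate for consistent estimators of a real quantity and showed that maximum likelihood reaches the bound as the error threshold tends to zero \cite{Bahadur}. Other proofs and extensions appear in \cite{Fu,BGZ,Shen}. Kester and Kallenberg showed that maximum likelihood is optimal at a fixed threshold for exponential families with a convex natural parameter set, and that in curved families an optimal estimator need not exist \cite{KK}. For quantum tomography with a fixed tester and a general smooth loss function, the rate was determined by Sugiyama, Turner, and Murao \cite{STM}. Their proof consists of six lemmas and relies on Sanov's theorem and on an argument from \cite{BGZ}. We know of no later, simpler proof. Work that also optimizes over collective measurements \cite{Hayashi,Keyl,GMPW} concerns a different problem.

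In this paper we prove the theorem of \cite{STM} from the beginning. Apart from elementary analysis and linear algebra, we quote only the law of large numbers and Pinsker's inequality. The simplification comes from the linearity of the Born rule, which lets us compare the rate of maximum likelihood directly with Bahadur's bound, before either one is calculated.

Sections \ref{sec:tomo} and \ref{sec:stat} fix the notation. Section \ref{sec:main} states the theorem, outlines the argument, and gives an example and two extensions. Section \ref{sec:disc} compares the argument with earlier work, and section \ref{sec:sum} is a summary. The complete proof is in the Appendix.

\section{Overview of the tomographic setting}\label{sec:tomo}

Parametrize the density operators of a $d$-level system affinely and bijectively as $\hat\rho(t)$, $t\in S$. The set $S\subset\mathbf{R}^{k}$, $k=d^2-1$, is compact and convex, with nonempty interior $S^{o}$. A tester is a POVM $\{\hat\Pi_x\}_{x\in\Omega}$ with $M$ outcomes, and it produces the distribution
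\begin{equation}
p_t(x)=\mathrm{Tr}[\hat\rho(t)\hat\Pi_x].
\end{equation}
It is \emph{informationally complete} if the affine map $t\mapsto p_t$ is injective. We discard outcomes with $\hat\Pi_x=0$.

Fix the true parameter $s\in S^{o}$, and put
\begin{equation}
p:=p_s,\qquad m:=\min_{x}p(x).
\end{equation}
Then $m>0$, because a nonnegative affine function that vanishes at an interior point vanishes everywhere. The Fisher matrix $F_s$ is defined by
\begin{equation}
h\cdot F_sh=\sum_x\frac{(h\cdot\nabla p_s(x))^2}{p(x)} .
\end{equation}
For an informationally complete tester the linear part of $t\mapsto p_t$ is injective, so $F_s$ is positive definite.

We use only that $S$ is compact and convex and that $p_t$ is affine. Everything below therefore applies to process, POVM, and instrument tomography as well.

\section{Overview of error probabilities}\label{sec:stat}

For a distribution $q$ on $\Omega$, let $P^{(N)}_q$ be the law of $N$ independent trials with distribution $q$. We write $P^{(N)}_t$ when $q=p_t$. The relative entropy is $K(f\|q)=\sum_x f(x)\log[f(x)/q(x)]$, with natural logarithms and with the terms having $f(x)=0$ omitted. Pinsker's inequality $K(f\|q)\ge\frac12\|f-q\|_1^2$ \cite{CT} implies
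\begin{equation}
|f(x)-q(x)|\le\sqrt{K(f\|q)},\qquad x\in\Omega. \label{eq:pinsker}
\end{equation}

We say that $t\in S$ \emph{fits} a distribution $f$ if it maximizes
\begin{equation}
\ell_f(t):=\sum_x f(x)\log p_t(x),
\end{equation}
or equivalently if it minimizes $K(f\|p_t)$. For instance, $t$ fits $p_t$. With the convention $0\log0=0$, the function $y\log z$ is upper semicontinuous on $[0,1]^2$. Hence $\ell_f(t)$ is upper semicontinuous in $(f,t)$, and every $f$ has a fit. An \emph{estimator} is a sequence of maps $\est:\Omega^N\to S$. A \emph{maximum likelihood estimator} $\ml$ returns a fit of the observed relative frequency $f_N$, with ties broken arbitrarily.

A loss function $\Delta:S\times S\to[0,\infty)$ is a \emph{pseudo-distance} if $\Delta(a,t)=0$ exactly when $a=t$. In \cite{STM} the loss is taken to be sufficiently smooth. We need only that it is continuous in its first argument and that
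\begin{equation}
\Delta(s+h,s)=\tfrac12\,h\cdot H_sh+o(\|h\|^2). \label{eq:hesse}
\end{equation}
The Hesse matrix $H_s$ is positive semidefinite, and it may be singular.

An estimator is \emph{consistent} if $\Delta(\est,t)\to0$ in $P^{(N)}_t$-probability for each $t$. This is the same as $\est\to t$ in probability, since $\Delta(\cdot,t)$ is continuous and, by compactness, bounded away from zero outside each neighborhood of $t$.

Define the set of poor estimates and the error event by
\begin{equation}
B_\epsilon:=\{t\in S:\Delta(t,s)>\epsilon^2\},\quad E_N:=\{\est\in B_\epsilon\}.
\end{equation}
The set $B_\epsilon$ is open in $S$, and we take $\epsilon>0$ small enough that it is nonempty. The \emph{error probability} is $P^{(N)}_s(E_N)$, and \emph{Bahadur's bound} is the number
\begin{equation}
R_\epsilon:=\inf_{t\in B_\epsilon}K(p_t\|p).
\end{equation}

\section{Main result and analysis}\label{sec:main}

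\subsection{Main theorem}

Let $\sigma$ be the largest eigenvalue of $\sqrt{H_s}F_s^{-1}\sqrt{H_s}$. The following is Theorem 1 of \cite{STM}.

\begin{theorem}\label{thm:main}
Let $s\in S^{o}$, and let $\Delta$ be a pseudo-distance as above with $H_s\ne0$. Every consistent estimator satisfies
\begin{equation}
\varliminf_{\epsilon\to0}\varliminf_{N\to\infty}
\frac{\log P^{(N)}_s(\Delta(\est,s)>\epsilon^2)}{\epsilon^2N}\ge-\frac1\sigma. \label{eq:main1}
\end{equation}
If the tester is informationally complete, then every maximum likelihood estimator is consistent and
\begin{equation}
\lim_{\epsilon\to0}\lim_{N\to\infty}
\frac{\log P^{(N)}_s(\Delta(\ml,s)>\epsilon^2)}{\epsilon^2N}=-\frac1\sigma. \label{eq:main2}
\end{equation}
\end{theorem}

The proof has four steps. Lemma \ref{lem:change} is the usual change of measure, which shows that no consistent estimator has a rate above $R_\epsilon$. Lemma \ref{lem:taylor} shows that $R_\epsilon/\epsilon^2\to1/\sigma$. Lemma \ref{lem:rate} shows that maximum likelihood has the exact rate
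\begin{equation}
I_\epsilon:=\inf\{K(f\|p):\text{some }t\in B_\epsilon\text{ fits }f\}. \label{eq:I}
\end{equation}

The difficulty is to show that $I_\epsilon$ is not much smaller than $R_\epsilon$, and Lemma \ref{lem:key} does this as follows. Suppose that $t$ fits $f$, and put $r=p/p_t$ and $u=r-1-\log r\ge0$. Moving from $t$ toward $s$ cannot raise the likelihood, so $\sum f(r-1)\le0$. Therefore
\begin{equation}
K(f\|p)\ge\sum fu\ge c\sum p_tu=c\,K(p_t\|p), \label{eq:idea}
\end{equation}
where $c=\min_x f(x)/p_t(x)$. By Pinsker's inequality, $c$ is close to one whenever $K(f\|p)$ is small.

\subsection{A bound at a fixed threshold}

For an informationally complete tester and $R_\epsilon<m^2$, the proof gives
\begin{equation}
\Bigl(1-\frac{\sqrt{R_\epsilon}}{m}\Bigr)R_\epsilon\le I_\epsilon\le R_\epsilon. \label{eq:sandwich}
\end{equation}
It also shows that the error probability of maximum likelihood is at most $(N+1)^Me^{-NI_\epsilon}$ for every $N$. Neither statement uses Eq.~(\ref{eq:hesse}). Maximum likelihood is thus optimal at small thresholds for every continuous pseudo-distance, and smoothness is needed only to evaluate $R_\epsilon$.

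\subsection{Example}\label{sec:example}

The factor $c$ in Eq.~(\ref{eq:idea}) cannot be dropped. Consider the six-state qubit tester, $p_t(i,\pm)=(1\pm t_i)/6$ for $i=1,2,3$, where $t$ is the Bloch vector. For any probability vector $w$, the point $t$ fits $f(i,\pm)=w_i(1\pm t_i)/2$, because it maximizes the likelihood along each axis separately. Let $\kappa_i$ be the relative entropy of $(1\pm t_i)/2$ with respect to $(1\pm s_i)/2$. Then $K(f\|p)=\sum_iw_i[\log(3w_i)+\kappa_i]$, and the choice $w_i\propto e^{-\kappa_i}$ gives
\begin{equation}
K(f\|p)=-\log\sum_i\frac{e^{-\kappa_i}}{3}\le\sum_i\frac{\kappa_i}{3}=K(p_t\|p).
\end{equation}
The inequality is strict unless the three $\kappa_i$ are equal.

\subsection{Extension to other loss functions}

\emph{Trace distance.} In Eq.~(\ref{eq:hesse}) one may replace $\frac12h\cdot H_sh$ by a continuous function $Q\ge0$, not identically zero, with $Q(bh)=b^2Q(h)$ for $b>0$. The proof is unchanged if we set
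\begin{equation}
\sigma=\max_{h\ne0}\frac{2Q(h)}{h\cdot F_sh}.
\end{equation}
This covers the squared trace distance, which for $d\ge3$ is not a quadratic form in $h$ and so has no Hesse matrix.

\emph{Functions of the state.} Let $\Delta(a,t)=D(g(a),g(t))$, where $g$ is continuous and $D$ is a continuous pseudo-distance. Assume Eq.~(\ref{eq:hesse}) with $H_s\neq0$. In place of informational completeness, assume that $p_t$ determines $g(t)$. Projecting $S$ orthogonally along $\ker F_s$ gives an injective affine model on which $\Delta$ is still defined, and turns $F_s^{-1}$ into the Moore--Penrose inverse. The four lemmas apply to this model, since none of them uses that $\Delta$ vanishes only on the diagonal. For $t\in B_\epsilon$, the function $\Delta(\cdot,t)$ has no zero on the compact set $S\setminus B_\epsilon$. Consistency therefore gives $P^{(N)}_t(E_N)\to1$, which is the hypothesis of Lemma \ref{lem:change}. So Eqs.~(\ref{eq:main1}) and (\ref{eq:main2}) hold in this case too.

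\section{Discussion}\label{sec:disc}

\subsection{Relation to the original proof}

The proof in \cite{STM} sorts the frequencies into three classes: those equal to $p_t$ for an interior $t$, those equal to $p_t$ for a boundary $t$, and those outside the model. It applies Sanov's theorem to each class and argues that the first one dominates. This step needs repair when $M>d^2$. The model then has empty interior in the probability simplex, so Sanov's lower bound says nothing about the first class. Moreover, section \ref{sec:example} shows that the most likely way to obtain a given estimate can lie in the third class. Equation~(\ref{eq:idea}) handles all three classes at once and confirms the theorem as stated.

Another possible route combines Sanov's theorem with the contraction principle, linearizes the map from frequencies to estimates by the implicit function theorem, and solves the resulting constrained quadratic problem. Our proof needs none of these steps. The only quantity that it expands is $R_\epsilon$, which the lower bound requires in any case.

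\subsection{Relation to known techniques}

Lemma \ref{lem:change} is Bahadur's argument \cite{Bahadur,BGZ}, and Lemma \ref{lem:taylor} is a condensed form of the calculation in \cite{STM}. Lemma \ref{lem:rate} combines the counting of types \cite{CT} with a consistency argument of Wald's kind \cite{Wald}. The condition $\sum f\,p/p_t\le1$ is well known from mixture likelihoods and reverse information projections \cite{Lindsay,Li,LGH}, and convexity of the model is a standard tool for proving convergence of maximum likelihood \cite{Patilea}.

The closest relative of Lemma \ref{lem:key} is the Pythagorean inequality for log-convex families \cite{CM}. It gives $K(f\|p)\ge K(p_t\|p)$ and explains the exact optimality found in \cite{KK}. Tomographic models are convex but in general not log-convex, and for them that inequality fails. Our contribution is the observation that it survives with the factor $c$, and that this is enough to prove the theorem.

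\section{Summary}\label{sec:sum}

We proved the error probability theorem of Sugiyama, Turner, and Murao by elementary means, including the existence of both limits for maximum likelihood. Attainment of the bound reduces to the first-order condition for a maximum and the inequality $\log r\le r-1$. The same argument bounds the gap to Bahadur's bound at a fixed threshold, and it applies to losses that have no Hesse matrix.

\appendix*
\section{Proof of main theorem}

\subsection{Four lemmas}

If $p_t=p_a$ with $t\ne a$, a consistent estimator would converge in probability to both $t$ and $a$ under the same law. So consistent estimators exist only for informationally complete testers, and we assume informational completeness throughout this subsection.

We begin with the lower bound on the error probability.

\begin{lemma}\label{lem:change}
If $P^{(N)}_q(E_N)\to1$ for a distribution $q$, then
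\begin{equation}
\varliminf_{N\to\infty}\frac1N\log P^{(N)}_s(E_N)\ge-K(q\|p).
\end{equation}
In particular, this holds if $\est$ converges in $P_q^{(N)}$-probability to a point of the open set $B_\epsilon$.
\end{lemma}
{\bf Proof:}
Fix $\gamma>K(q\|p)$. Let $T_N$ be the set of data with $\prod_ip(x_i)\ge e^{-N\gamma}\prod_iq(x_i)$. The law of large numbers for $\log(q/p)$ gives $P^{(N)}_q(T_N)\to1$. Hence, for large $N$,
\[
P^{(N)}_s(E_N)\ge e^{-N\gamma}P^{(N)}_q(E_N\cap T_N)\ge\tfrac12e^{-N\gamma}.
\]
Now let $\gamma$ decrease to $K(q\|p)$. $\square$

Next we evaluate Bahadur's bound.

\begin{lemma}\label{lem:taylor}
$R_\epsilon/\epsilon^2\to1/\sigma$ as $\epsilon\to0$.
\end{lemma}
{\bf Proof:}
Taylor's formula gives
\begin{equation}
K(p_{s+h}\|p)=\tfrac12\,h\cdot F_sh+o(\|h\|^2), \label{eq:fisher}
\end{equation}
and in terms of the operator norm,
\begin{equation}
\sigma=\bigl\|\sqrt{H_s}F_s^{-1/2}\bigr\|^2=\max_{h\ne0}\frac{h\cdot H_sh}{h\cdot F_sh}>0. \label{eq:rayleigh}
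\end{equation}
Choose a maximizer $v$ with $v\cdot H_sv=2$, and fix $b>1$. For small $\epsilon$ the point $t=s+b\epsilon v$ lies in $B_\epsilon$, and $K(p_t\|p)=b^2\epsilon^2/\sigma+o(\epsilon^2)$. Letting $b\to1$ gives $\varlimsup R_\epsilon/\epsilon^2\le1/\sigma$.

Conversely, choose $t_\epsilon\in B_\epsilon$ with $K(p_{t_\epsilon}\|p)\le R_\epsilon+\epsilon^3$. Then $p_{t_\epsilon}\to p$ by Eq.~(\ref{eq:pinsker}), so $t_\epsilon\to s$. As $F_s$ is positive definite, Eqs.~(\ref{eq:hesse}), (\ref{eq:fisher}), and (\ref{eq:rayleigh}) give
\[
\epsilon^2<\Delta(t_\epsilon,s)\le(\sigma+o(1))(R_\epsilon+\epsilon^3).\quad\square
\]

For a consistent estimator, Lemma \ref{lem:change} applies with $q=p_t$ for each $t\in B_\epsilon$. Thus $\varliminf_N\frac1N\log P^{(N)}_s(E_N)\ge-R_\epsilon$, and Lemma \ref{lem:taylor} yields Eq.~(\ref{eq:main1}).

From now on $E_N$ refers to a maximum likelihood estimator.

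\begin{lemma}\label{lem:rate}
The estimator $\ml$ is consistent, and
\begin{equation}
\lim_{N\to\infty}\frac1N\log P^{(N)}_s(E_N)=-I_\epsilon.
\end{equation}
\end{lemma}
{\bf Proof:}
The frequency $f_N$ takes at most $(N+1)^M$ values. For each such value $f$,
\[
P^{(N)}_s(f_N=f)=e^{-NK(f\|p)}P^{(N)}_f(f_N=f)\le e^{-NK(f\|p)}.
\]
Since $K(f_N\|p)\ge I_\epsilon$ on $E_N$, we get $P^{(N)}_s(E_N)\le(N+1)^Me^{-NI_\epsilon}$.

For the opposite bound, let $t$ fit $f$, and put $q=(1-\lambda)f+\lambda p_t$ with $0<\lambda<1$. Then $\ell_f(t)\ge\ell_f(s)>-\infty$, so $\ell_q(t)$ is finite. For all $a\in S$,
\[
\ell_q(t)-\ell_q(a)\ge\lambda K(p_t\|p_a),
\]
so $t$ is the only fit of $q$. When the trials have distribution $q$, the strong law of large numbers gives, almost surely, $f_N\to q$ and
\[
\ell_{f_N}(\ml)\ge\ell_{f_N}(t)\to\ell_q(t).
\]
By upper semicontinuity, every limit point of $\ml$ then fits $q$. Since $S$ is compact, $\ml\to t$ almost surely.

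The case $f=p_t$ proves consistency. If $t\in B_\epsilon$, Lemma \ref{lem:change} gives $\varliminf_N\frac1N\log P^{(N)}_s(E_N)\ge-K(q\|p)$. Let $\lambda\to0$, so that $K(q\|p)\to K(f\|p)$, and take the infimum in Eq.~(\ref{eq:I}). $\square$

The last lemma compares a distribution with its fit.

\begin{lemma}\label{lem:key}
If $t$ fits $f$ and $K(f\|p)\le\delta^2$, where $0\le\delta<m$, then
\begin{equation}
K(f\|p)\ge(1-\delta/m)\,K(p_t\|p).
\end{equation}
\end{lemma}
{\bf Proof:}
We have $K(f\|p_t)\le K(f\|p)\le\delta^2$. By Eq.~(\ref{eq:pinsker}), both $p$ and $p_t$ are at most $f+\delta$ at every outcome. Hence $f>0$, and $p_t>0$ because $K(f\|p_t)$ is finite. Also
\[
\frac{f}{p_t}\ge1-\frac{\delta}{f+\delta}\ge1-\frac\delta m .
\]
Put $r=p/p_t$. The segment from $t$ to $s$ lies in $S$, and $t$ maximizes $\ell_f$, so
\[
\sum f\,(r-1)=\frac{d}{d\lambda}\ell_f\bigl(t+\lambda(s-t)\bigr)\Big|_{\lambda=0^+}\le0 .
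\]
Using $r-1-\log r\ge0$ and $\sum p_t(r-1)=0$, we conclude that
\begin{align*}
K(f\|p)&=K(f\|p_t)-\sum f\log r\\
&\ge\sum f\,(r-1-\log r)\\
&\ge(1-\delta/m)\sum p_t\,(r-1-\log r)\\
&=(1-\delta/m)\,K(p_t\|p).\quad\square
\end{align*}

We can now finish. Since $t$ fits $p_t$, we have $I_\epsilon\le R_\epsilon$. Let $\epsilon$ be so small that $R_\epsilon<m^2$, and let $t\in B_\epsilon$ fit $f$. Either $K(f\|p)>R_\epsilon$, or Lemma \ref{lem:key} applies with $\delta=\sqrt{R_\epsilon}$. In both cases $K(f\|p)\ge(1-\sqrt{R_\epsilon}/m)R_\epsilon$, which proves Eq.~(\ref{eq:sandwich}). Lemma \ref{lem:taylor} now gives $I_\epsilon/\epsilon^2\to1/\sigma$, and Lemma \ref{lem:rate} gives consistency and Eq.~(\ref{eq:main2}). This completes the proof of Theorem \ref{thm:main}.

\subsection{A more general theorem}

This subsection is not needed for Theorem \ref{thm:main}. Reference \cite{STM} also states a version for models that are not affine, and our proof extends to such models by changing Lemma \ref{lem:key}. Here consistency and the continuity of $\Delta(\cdot,t)$ refer only to $t\in S^{o}$. This admits losses such as the relative entropy, which can be infinite when $t$ is on the boundary.

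\begin{theorem}\label{thm:general}
Let $S\subset\mathbf{R}^k$ be compact, and let $t\mapsto p_t$ be continuous on $S$ and twice continuously differentiable near $s\in S^{o}$. Suppose that $p_s>0$, that $F_s$ is invertible, and that the pseudo-distance $\Delta$ satisfies Eq.~(\ref{eq:hesse}) with $H_s\ne0$. Then every consistent estimator satisfies Eq.~(\ref{eq:main1}). If $p_t\ne p_a$ for all distinct $t\in S^{o}$ and $a\in S$, then every maximum likelihood estimator is consistent and satisfies Eq.~(\ref{eq:main2}).
\end{theorem}
{\bf Proof:}
Equation~(\ref{eq:main1}) follows by applying Lemma \ref{lem:change} at the interior points $s+b\epsilon v$ used in Lemma \ref{lem:taylor}.

For the second claim, let $t$ fit $f$ and let $K(f\|p)\to0$. Since $K(f\|p_t)\le K(f\|p)$, both $f$ and $p_t$ tend to $p$, and so $t\to s$ by compactness. Lemma \ref{lem:taylor} therefore holds as before. So does Lemma \ref{lem:rate} for small $\epsilon$, because $I_\epsilon\le R_\epsilon\to0$ and only interior $t$ then matter in Eq.~(\ref{eq:I}).

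To replace Lemma \ref{lem:key}, put $h=t-s$ and expand $\ell_f$ about its interior maximum $t$. The gradient vanishes there, and the Hessian on the segment from $t$ to $s$ tends to $\nabla^2\ell_p(s)=-F_s$. Hence
\begin{align*}
K(f\|p)&\ge\ell_f(t)-\ell_f(s)=\tfrac12\,h\cdot F_sh+o(\|h\|^2)\\
&=(1+o(1))\,K(p_t\|p).
\end{align*}
This gives $I_\epsilon/R_\epsilon\to1$ as above. $\square$

The invertibility of $F_s$ is automatic for injective affine models, but here it has to be assumed. Take $p_t=\frac14(1+t_1,1-t_1,1+t_2^3,1-t_2^3)$ on $[-\frac12,\frac12]^2$, with $s=0$ and squared Euclidean loss. The model is injective and $R_\epsilon=O(\epsilon^6)$. The limit in Eq.~(\ref{eq:main2}) is therefore $0$, whereas the formula with a Moore--Penrose inverse would give $-1/4$.

\end{document}
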